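# Sinkhorn Iteration with Per-Coordinate Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning systems often use Sinkhorn's iteration to divide a population among $m$ options with prescribed capacities, such as experts, clusters, or the atoms of a transport problem. In these uses every capacity has to be met, yet the general convergence theory controls only an average of the violations. The known bounds for the worst coordinate grow polynomially in $m$ or exponentially in the range of the scores.

We show that the unmodified iteration brings every load within a factor $e^{\pm\delta}$ of its capacity in $O(D\log(m)/\delta)$ steps. Here the capacities are equal and $D$ is the range of the optimal log-scaling. No density, regularity, or spectral assumption is needed. The factor $D/\delta$ is optimal, and $\log m$ cannot be replaced by $o(\log m/\log\log m)$. We also show that small errors in the updates do not accumulate. As a result, when scores are bounded, a clipped iteration that sees only $\tilde O(m/\delta^2)$ fresh samples per step has the same guarantee up to logarithmic factors.

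## 1 Introduction

Many learning procedures assign a population to a set of options subject to a capacity for each option. Routed language models assign tokens to experts (Clark et al., 2022), self-supervised methods assign images to clusters (Caron et al., 2020), and entropic optimal transport assigns mass to target points (Cuturi, 2013). A standard way to enforce the capacities is the iteration of Sinkhorn and Knopp (1967). It keeps one threshold per option and raises that threshold by the logarithm of the ratio of the option's load to its capacity.

Most analyses of this iteration measure the error in total variation or relative entropy. An average error is adequate when the goal is to estimate a transport cost. It says much less when each option matters separately. With $m$ equal capacities, one option can be empty and another can carry twice its share while the total variation error is only $1/m$. Converting the best general average-error bounds into a guarantee for every option costs a factor $\sqrt m$ in the number of steps. Contraction arguments control the worst option directly, but their bounds are exponential in the range of the scores. To our knowledge, it has been open whether both losses can be avoided.

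In this work, we show that they can. Let $q_*$ be the smallest capacity, and let $D$ be the distance from the initial thresholds to equilibrium. For $\delta\in(0,1]$, we prove that every load is within a factor $e^{\pm\delta}$ of its capacity after
$$
O\left(\frac{D}{\delta}\log\frac1{q_*}\right)
$$
steps. For $m$ equal capacities, this improves the dependence on the number of options from $\sqrt m$ to $\log m$.

Section 2 describes the iteration as a threshold process. Section 3 proves the bound above in the mean-field regime, where loads are known exactly. This regime includes ordinary matrix scaling. The main tool is an inequality that compares the dual objective at the current thresholds with its value at the coordinatewise maximum of all *future* thresholds, after subtracting a constant drift.

Section 4 treats the regime where loads are estimated from a new batch at each step. The required batch size depends only polylogarithmically on the range of the scores. Section 5 gives lower bounds. They show that no dimension-free bound in terms of $D$ and $\delta$ exists, and that our logarithmic factor is optimal up to $\log\log m$.

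### 1.1 Related Work

Iteration bounds in $\ell_1$ and $\ell_2$ are given by Kalantari et al. (2008), Altschuler et al. (2017), and Chakrabarty and Khanna (2018). Closest to our result, Dvurechensky et al. (2018) prove an $\ell_1$ marginal error of order $D/t$ after $t$ steps, with $D$ bounded through the range of the cost. Léger (2021) proves a rate $1/t$ in relative entropy, and Ghosal and Nutz (2022) obtain $1/t^2$. Wang (2026) treats the $\ell_1$ error when only approximate scalings exist.

With equal capacities, these results certify relative error $\delta$ in every coordinate only once the $\ell_1$ error is of order $\delta/m$ or the relative entropy is of order $\delta^2/m$. Even an entropy bound of order $D^2/t^2$ therefore gives $D\sqrt m/\delta$ steps.

A second line of work proves geometric convergence. Franklin and Lorenz (1989) use Hilbert's projective metric, which controls every coordinate. Their contraction factor is $1-e^{-\Theta(R)}$ in the worst case over scores of range $R$. Faster rates are known under regularity of a marginal (Chizat et al., 2024) and under density-type conditions on the kernel (He, 2025, 2026). Our mean-field result assumes only that an equilibrium exists.

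Sinkhorn's map is nonexpansive in the maximum norm, so general fixed-point theory applies to *modified* iterations. Averaging gives a residual of order $D/\sqrt t$ (Cominetti et al., 2014), and anchoring to the initial point gives $D/t$ (Sabach and Shtern, 2017). Nonexpansiveness alone gives no rate for the unmodified iteration, and Section 5 shows that it does not attain the anchored rate. With sampling error, the general anchored method of Bravo and Contreras (2024) uses $\tilde O(\delta^{-5})$ samples in total. The corresponding dependence here is $\tilde O(\delta^{-3})$.

Iterations driven by fresh samples are studied by Mensch and Peyré (2020) for Sinkhorn's map, and by Sahoo and Wager (2022) for a single capacity-constrained threshold with strategic agents. Both analyses use contraction. Like Sahoo and Wager, we view the sampled process as a perturbation of a mean-field iteration and bound the perturbation in each round by concentration. Their batch size scales with the inverse square of the contraction gap. That gap can be exponentially small in our setting, and our analysis does not use it. Han and Zhong (2025) analyze related bias updates for expert routing and prove regret bounds through strong convexity.

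Finally, our proofs use several classical devices. These are lattice inequalities for submodular functions (Topkis, 1978), the monotonicity of divergences under proportional fitting (Gietl and Reffel, 2013), the rising sun argument of Riesz (1932), and an iteration over levels in the manner of De Giorgi (1957).

### 1.2 Motivating Example

We use expert routing to interpret the results. A router scores each token against $m$ experts, subtracts a threshold from each score, and applies a softmax. Each expert should receive a fraction $1/m$ of the tokens. If the experts run in parallel, the busiest one determines the running time, while a nearly idle one receives little training. Accordingly, balance is often reported through the maximal violation (Wang et al., 2024).

A designer who adds experts would like to know whether the thresholds will take much longer to settle. The designer would also like to know how large a batch must be for its sampling noise to leave the balance intact.

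## 2 Model

We define the threshold process and record its basic properties. Logarithms are natural, inequalities between vectors are coordinatewise, and $\operatorname{osc}(x)=\max_jx_j-\min_jx_j$.

### 2.1 Threshold Dynamics

There are $m\ge2$ options with capacities $q_j>0$ that sum to one. Let $q_*=\min_jq_j$. An agent has an affinity vector $K\in[0,\infty)^m\setminus\{0\}$ drawn from a distribution $F$. Given thresholds $s\in\mathbb R^m$, the agent's assignment probabilities and the relative loads are
$$
p_j(K,s)=\frac{q_jK_je^{-s_j}}{\sum_kq_kK_ke^{-s_k}},\qquad \rho_j(s)=\frac{\mathbb E[p_j(K,s)]}{q_j}.
$$
Thus $\sum_jq_j\rho_j=1$, and adding a constant to all thresholds does not change the loads. We write
$$
g_j(s)=\log\rho_j(s),\qquad \operatorname{err}(s)=\max_j|g_j(s)|.
$$
Sinkhorn's iteration is
$$
s^{t+1}=\Psi(s^t),\qquad \Psi(s)_j=s_j+g_j(s)=\log\mathbb E\left[\frac{K_j}{\sum_kq_kK_ke^{-s_k}}\right].\tag{2.1}
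$$

To scale a matrix $(A_{ji})$ to row sums $q_j$ and column sums $\mu_i$, let $K=(A_{ji}/q_j)_j$ with probability $\mu_i$. After the columns are normalized, the row sums are $q_j\rho_j(s)$, and (2.1) normalizes the rows.

**Assumption 1.** There is an equilibrium $s^*\in\mathbb R^m$, meaning that $\rho_j(s^*)=1$ for all $j$.

We set $D=\operatorname{osc}(s^0-s^*)$. If there are several equilibria, any one of them may be used. In expert routing, Assumption 1 says that exact balance is possible. It allows some experts to be unavailable to some tokens. Our finite-sample theorem uses a stronger condition.

**Assumption 2.** For some $R\ge1$, almost surely $0<K_j\le e^RK_k$ for all $j,k$.

In expert routing, $R$ bounds the range of a token's logits.

### 2.2 Properties of the Threshold Map

The following facts are standard. We prove them in Appendix B for completeness.

**Proposition 1.**

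(a) *Under Assumption 1, if $\alpha\le s-s^*\le\alpha'$ for scalars $\alpha,\alpha'$, then $\alpha\le\Psi(s)-s^*\le\alpha'$. Hence the iterates (2.1) satisfy $|s_j^r-s_j^t|\le D$ for all $j,r,t$, and $\operatorname{err}(s^t)\le D$.*

(b) *Under Assumption 1, $\max_j\rho_j(s^t)$ is nonincreasing and $\min_j\rho_j(s^t)$ is nondecreasing. For every convex $\theta$, the sum $\sum_jq_j\theta(\rho_j(s^t))$ is nonincreasing.*

(c) *Under Assumption 2, $\operatorname{osc}(\Psi(s))\le R$ for every $s$, and Assumption 1 holds with $\operatorname{osc}(s^*)\le R$.*

By part (a), no single option can have $g_j>\delta$ for more than $D/\delta$ consecutive steps. This does not bound the worst load, because an overload can pass from one option to another. The difficulty is to show that such a relay cannot continue for long.

## 3 Mean-Field Results

We treat overloads and underloads together, using a sign $\omega\in\{+1,-1\}$. Define
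$$
\varphi(x)=e^x-1-x,\qquad\psi(x)=\varphi(\omega x).
$$

Consider any finite sequence $s^0,\dots,s^T$, not necessarily generated by (2.1). Write $d^t=s^{t+1}-s^t$ and $g^t=g(s^t)$. For a level $\lambda>0$, let
$$
w_j^t=\max_{t\le r\le T}\big\{\omega(s_j^r-s_j^t)-\lambda(r-t)\big\},\qquad u_j^t=w_j^t-w_j^{t+1}.\tag{3.1}
$$
The quantity $w_j^t\ge0$ is the largest lead that threshold $j$ will ever gain over a threshold that starts at the same place at time $t$ and moves at speed $\lambda$. We have $w^T=0$ and $w_j^t=(w_j^{t+1}+\omega d_j^t-\lambda)_+$. Therefore
$$
u_j^t=\max\{\omega d_j^t-\lambda,\,-w_j^{t+1}\}.\tag{3.2}
$$

**Lemma 2.** *Under Assumption 1, for every such sequence and every $t<T$,*
$$
\sum_{r=t}^{T-1}\sum_jq_j\Big[\varphi(g_j^r-d_j^r+\omega u_j^r)-\varphi(g_j^r-d_j^r)\Big]\ \le\ \sum_jq_j\,\psi'(\omega g_j^t-\lambda)\,w_j^t.\tag{3.3}
$$

For Sinkhorn's iteration $d^r=g^r$, so the left side of (3.3) counts all future violations above level $\lambda$, at all options. On the right side, only options that violate the level at time $t$ contribute positive terms. Each of these attains its largest lead within $D/\lambda$ steps. The entire future of the relay is therefore bounded by what the current violators do in the near term. This yields geometric decay above each level.

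**Proposition 3.** *Suppose Assumption 1 holds and $D>0$. Fix $\lambda\in(0,1]$, let $h=\lceil D/\lambda\rceil$, and for the iterates (2.1) define*
$$
A_t=\sum_jq_j\,\psi\big((\omega g_j^t-\lambda)_+\big).
$$
*Then $A_t$ is nonincreasing, $A_t\le D/(t+1)$, and $A_{t+8h}\le A_t/e$ for all $t\ge0$.*

The rate in Proposition 3 does not depend on $m$ or on the capacities. Passing from the weighted sum to a single coordinate therefore costs only a logarithm.

**Theorem 4.** *Under Assumption 1, for every $\delta\in(0,1]$, the iterates (2.1) satisfy $\operatorname{err}(s^t)\le\delta$ whenever*
$$
t\ \ge\ \frac{110\,D}{\delta}\Big\lceil\log\frac{27}{q_*}\Big\rceil.
$$

Taking $K_j=e^{-c_{ji}/\sigma}$ and $s^0=0$, and using Proposition 1(c), gives the following consequence.

**Corollary 5.** *Consider entropic optimal transport with costs $c_{ji}\in[0,1]$ and regularization $\sigma\in(0,1]$. Suppose one marginal is uniform on $m$ points and the other is arbitrary. After $O(\log(m)/(\sigma\delta))$ Sinkhorn steps, the plan matches the arbitrary marginal exactly and matches every atom of the uniform marginal within a factor $e^{\pm\delta}$.*

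In expert routing, the time needed to balance all experts is thus at most linear in the range of the logits and logarithmic in the number of experts.

## 4 Finite-Sample Approximation

We now suppose that at step $t$ we observe $n$ new agents $K^{t,1},\dots,K^{t,n}$, drawn independently from $F$. Starting from $\hat S^0=0$, we update
$$
\hat S_j^{t+1}=\hat S_j^t+\operatorname{clip}\big(\log\hat\rho_j^{\,t}\big),\qquad \hat\rho_j^{\,t}=\frac1{nq_j}\sum_{i=1}^np_j(K^{t,i},\hat S^t),\tag{4.1}
$$
where $\operatorname{clip}$ is the projection onto $[-1,1]$. We clip because a batch may say little about the logarithm of a very small load.

A direct comparison with the mean-field path would add the sampling errors over all steps. We avoid this by applying Lemma 2 to the perturbed path itself. The result is a deterministic statement, in which the errors may be chosen adversarially.

**Proposition 6.** *Suppose Assumption 1 holds. For $\bar D\ge1$ and $\delta\in(0,1]$, set*
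$$
L=\Big\lceil2\log\frac{20000\,\bar D}{q_*\delta^3}\Big\rceil,\qquad T_0=400L\Big\lceil\frac{4\bar D}\delta\Big\rceil,\qquad \xi=\frac\delta{480L}.\tag{4.2}
$$
*Let $s^{t+1}=s^t+\operatorname{clip}(g(s^t))+\zeta^t$ with $\|\zeta^t\|_\infty\le\xi$ for $t<T_0$. If $\operatorname{osc}(s^t-s^*)\le\bar D$ for all $t\le T_0$, then $\operatorname{err}(s^{T_0})\le\delta$.*

The error allowed in each step is smaller than the final accuracy by only a logarithmic factor.

**Theorem 7.** *Suppose Assumption 2 holds. Let $\delta\in(0,1]$ and $\beta\in(0,1)$, and define $L,T_0,\xi$ by (4.2) with $\bar D=2R$. If*
$$
n\ \ge\ \frac{9}{q_*\xi^2}\log\frac{2mT_0}\beta,
$$
*then the process (4.1) satisfies $\mathbb P(\operatorname{err}(\hat S^t)>\delta)\le\beta$ for every $t\ge T_0$.*

With equal capacities, this gives $T_0=\tilde O(R/\delta)$ steps and batches of size $\tilde O(m/\delta^2)$. Up to logarithms, that is the number of observed assignments needed just to estimate one load of size $1/m$ to relative accuracy $\delta$. The guarantee concerns the population loads. It holds at each later time, without a decreasing step size or a growing batch.

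## 5 Lower Bounds

The $\ell_1$ error obeys a bound of order $D/t$ with no dependence on $m$. One might expect the same for the worst coordinate. The next result shows that this is false, even for doubly stochastic scaling.

**Theorem 8.** *There is an absolute constant $c>0$ for which the following hold. In each part the capacities are equal, and the instance may depend on $t$.*

(a) *For all sufficiently large $m$ and $1\le t\le c\log m/\log\log m$, there is an $m\times m$ instance with $D=1$ and $\operatorname{err}(s^t)\ge4/5$.*

(b) *For all sufficiently large $m$ and $\log m\le t\le m^{1/4}$, there is an $m\times m$ instance with $D=1$ and $\operatorname{err}(s^t)\ge c\sqrt{\log m}/t$.*

(c) *For all $t\ge D\ge1$, there is an instance with $m=2$, initial distance $D$, and $\operatorname{err}(s^t)\ge D/(25t)$.*

Let $C(m)$ be the smallest number such that $\operatorname{err}(s^t)\le\delta$ whenever $t\ge C(m)D/\delta$, for all $\delta\le1$ and all instances with $m$ equal capacities. Theorem 4 and part (a) give
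$$
\Omega\left(\frac{\log m}{\log\log m}\right)\ \le\ C(m)\ \le\ O(\log m).
$$
Part (b) rules out an additive bound of the form $O(D/\delta+\operatorname{polylog}m)$. Part (c) shows that the factor $D/\delta$ is necessary.

## 6 Discussion

Sinkhorn's iteration meets all capacities almost as quickly as it meets them on average. The reason is that violations above a fixed level decay geometrically, even when the iteration has no useful contraction factor. The same property prevents sampling errors from accumulating in the loads.

Some questions remain open. First, our bounds on $C(m)$ differ by a factor $\log\log m$. When $D/\delta$ is large, we know less: Theorem 8(b) exhibits a factor $\sqrt{\log m}$, while Theorem 4 allows $\log m$. Second, Theorem 7 uses clipping and bounded scores, and we have not optimized its constants or logarithmic factors. Third, we hold $F$ fixed, whereas a router changes during training. Finally, Lemma 2 uses the exponential form of the assignment probabilities. It would be useful to have a counterpart for hard top-$k$ routing.

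## A Standard Results

We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.

**Lemma 9.** *For convex $\theta:\mathbb R\to\mathbb R$ and real $a,a',b,b'$,*
$$
\theta\big((a\vee a')-(b\vee b')\big)+\theta\big((a\wedge a')-(b\wedge b')\big)\le\theta(a-b)+\theta(a'-b').
$$

This holds because the two arguments on the left lie between the two on the right and have the same sum.

**Lemma 10 (Chernoff bounds).** *Let $V$ be a sum of independent $[0,1]$-valued variables, and let $x\in(0,1]$. If $\mathbb EV\le\mu$, then $\mathbb P(V\ge(1+x)\mu)\le e^{-\mu x^2/3}$. If $\mathbb EV\ge\mu$, then $\mathbb P(V\le(1-x)\mu)\le e^{-\mu x^2/2}$.*

**Lemma 11 (Kolmogorov's inequality).** *If $V_k$ are the partial sums of independent centered variables, then $\mathbb P(\max_{k\le N}|V_k|\ge a)\le\operatorname{Var}(V_N)/a^2$.*

We also use the fact that $\varphi(x)/x^2=\int_0^1(1-y)e^{xy}\,dy$ is increasing in $x$. It implies
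$$
\varphi(x)\ge\tfrac12x^2\ \ (x\ge0),\qquad \varphi(x)\ge\tfrac13x^2\ \ (x\ge-1),\qquad\varphi(x)\ge\tfrac14x^2\ \ (x\ge-2),\qquad\varphi(x)\le x^2\ \ (x\le\tfrac32).\tag{A.1}
$$

## B Proofs of Model Results

### B.1 Proof of Proposition 1

(a) By (2.1), $\Psi$ preserves order, commutes with adding a constant, and fixes $s^*$. This proves the first claim. Every $s_j^t-s_j^*$ therefore lies in one fixed interval of length $D$. The bound on the error follows because $g(s^t)=s^{t+1}-s^t$.

(b) Fix $s$, and let $\pi_j=p_j(K,s)/\rho_j(s)$ and $U=\sum_k\pi_k$. Then $\mathbb E\pi_j=q_j$, $\sum_k\pi_k\rho_k(s)=1$, and $p_j(K,\Psi(s))=\pi_j/U$. Hence
$$
\rho_j(\Psi(s))=\sum_kP_{jk}\,\rho_k(s),\qquad P_{jk}=\frac1{q_j}\mathbb E\Big[\frac{\pi_j\pi_k}U\Big].
$$
The matrix $P$ is nonnegative, its rows sum to one, and $\sum_jq_jP_{jk}=q_k$. Each new load is thus a convex combination of the old loads, and the last claim follows from Jensen's inequality.

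(c) The bound on $\operatorname{osc}(\Psi(s))$ is immediate from (2.1). The continuous map $s\mapsto\Psi(s)-\Psi(s)_1\mathbf 1$ therefore sends the compact convex set $\{s:s_1=0,\ \operatorname{osc}(s)\le R\}$ into itself. By Brouwer's theorem it has a fixed point. At that point all the $\rho_j$ are equal, and they equal one because $\sum_jq_j\rho_j=1$. ∎

## C Proofs of Mean-Field Results

### C.1 Proof of Lemma 2

The proof has three parts. We define a dual objective with rescaled capacities, compare it along the path and along the path's future extremum, and sum the resulting inequalities.

**The objective.** Rescaling each $K$ does not change $p(K,s)$, so we may assume $\sum_jq_jK_j=1$. Let $\kappa=e^{\omega\lambda}$. For $z\in\mathbb R^m$ and a bounded measurable function $v$ of $K$, define
$$
H(z,v)=\mathbb E\Big[\sum_jq_jK_je^{v(K)-z_j}-v(K)\Big]+\kappa\sum_jq_jz_j.
$$
Applying Lemma 9 to each exponential shows that, for pairs $x=(z,v)$ and $x'=(z',v')$,
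$$
H(x\vee x')+H(x\wedge x')\le H(x)+H(x').\tag{C.1}
$$

Let $v_z(K)=-\log\sum_jq_jK_je^{-z_j}$. This function is bounded, and $q_jK_je^{v_z-z_j}=p_j(K,z)$. The inequality $e^y\ge1+y$ then gives
$$
H(z',v')\ge H(z,v_z)+\sum_jq_j\big(\kappa-\rho_j(z)\big)(z_j'-z_j).\tag{C.2}
$$
In particular, $v_z$ minimizes $H(z,\cdot)$. A direct calculation gives, for $y\in\mathbb R^m$,
$$
H(z+y,v_z)-H(z,v_z)=\kappa\sum_jq_j\Big[\varphi\big(g_j(z)-\omega\lambda-y_j\big)-\varphi\big(g_j(z)-\omega\lambda\big)\Big].\tag{C.3}
$$

**The future extremum.** Let $z^r=s^r-\omega\lambda r\mathbf1$, so that $g(z^r)=g^r$. Define a sequence $x^0,\dots,x^{2T}$ of half steps by
$$
x^{2r}=(z^r,v_{z^r}),\qquad x^{2r+1}=(z^{r+1},v_{z^r}).
$$
If $\omega=+1$, set
$$
M^k=x^k\vee\dots\vee x^{2T},\qquad y^k=x^k\wedge M^{k+1}.
$$
If $\omega=-1$, exchange $\vee$ and $\wedge$ in these definitions. In both cases $M^k$ and $y^k$ are the maximum and minimum of $x^k$ and $M^{k+1}$, in some order. Let $\Phi_k=H(x^k)-H(M^k)$. Then (C.1) gives
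$$
\Phi_k-\Phi_{k+1}\ge H(y^k)-H(x^{k+1}).\tag{C.4}
$$

Suppose $k=2r+1$. The points $x^k$ and $x^{k+1}$ share the first component $z^{r+1}$, so $y^k$ has that first component as well. Since $v_{z^{r+1}}$ minimizes $H(z^{r+1},\cdot)$, the right side of (C.4) is nonnegative.

Suppose $k=2r$. By the same reasoning, the second component of $y^k$ is $v_{z^r}$. By (3.1), the first components of $M^k$ and $M^{k+1}$ are $z^r+\omega w^r$ and $z^{r+1}+\omega w^{r+1}$. Since $y^k=x^k+M^{k+1}-M^k$, the first component of $y^k$ is $z^{r+1}-\omega u^r$. We have $z^{r+1}-z^r=d^r-\omega\lambda\mathbf 1$. Applying (C.3) twice at $z=z^r$ shows that the right side of (C.4) equals
$$
\kappa\sum_jq_j\big[\varphi(g_j^r-d_j^r+\omega u_j^r)-\varphi(g_j^r-d_j^r)\big].
$$

**Summation.** Sum (C.4) over $2t\le k<2T$ and use $\Phi_{2T}=0$. This shows that $\kappa$ times the left side of (3.3) is at most $\Phi_{2t}$. By (C.2),
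$$
\Phi_{2t}\le\sum_jq_j\big(\rho_j(s^t)-\kappa\big)\,\omega w_j^t=\kappa\sum_jq_j\,\psi'(\omega g_j^t-\lambda)\,w_j^t,
$$
where we used $\psi'(x)=\omega(e^{\omega x}-1)$. ∎

### C.2 Proof of Proposition 3

Let $b_j^t=(\omega g_j^t-\lambda)_+$. As a function of $y=\rho_je^{-\omega\lambda}$, the quantity $\psi(b_j)$ equals $y-1-\log y$ on one side of $y=1$ and zero on the other. This function is convex, so $A_t$ is nonincreasing by Proposition 1(b).

We apply Lemma 2 with $d^r=g^r$. By (3.2), $u_j^r=b_j^r$ whenever $b_j^r>0$. Since $\psi\ge0=\psi(0)$, it follows that $\psi(u_j^r)\ge\psi(b_j^r)$ in all cases. As $\psi'$ is increasing, we obtain for every $T>t$
$$
\sum_{r=t}^{T-1}A_r\le\sum_jq_j\,\psi'(b_j^t)\,w_j^t.\tag{C.5}
$$

By Proposition 1(a), each term in the maximum in (3.1) is at most $D$, and the terms with $r-t\ge h$ are nonpositive. Therefore
$$
w_j^t\le D\le h,\qquad w_j^t\le\sum_{r=t}^{t+h-1}b_j^r.\tag{C.6}
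$$

We have $\psi'(b_j^t)\le\rho_j(s^t)$ when $\omega=+1$, and $\psi'(b_j^t)\le1$ when $\omega=-1$. The right side of (C.5) is thus at most $D$. Starting the sum at time zero and using monotonicity gives $A_t\le D/(t+1)$.

For the geometric decay, we claim that
$$
\psi'(b_j^t)\,w_j^t\le\tfrac52h\,\psi(b_j^t)+\sum_{r=t}^{t+h-1}\psi(b_j^r).\tag{C.7}
$$
Write $b=b_j^t$. First suppose $\omega=+1$ and $b>1$. The ratio $\psi'/\psi$ is decreasing on $(0,\infty)$, so $\psi'(b)/\psi(b)\le(e-1)/(e-2)<5/2$. Then (C.7) follows from $w_j^t\le h$.

In the remaining cases, $b\psi'(b)\le\frac72\psi(b)$. For $\omega=-1$, this holds because $\psi'$ is concave with $\psi'(0)=0$, which gives $b\psi'(b)\le2\psi(b)$. For $\omega=+1$ and $b\le1$, it holds because $b\psi'(b)\le(e-1)b^2\le2(e-1)\psi(b)$. Convexity of $\psi$ now gives
$$
\psi'(b)\,b_j^r\le\psi(b_j^r)+b\psi'(b)-\psi(b)\le\psi(b_j^r)+\tfrac52\psi(b).
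$$
Summing over $r$ and using the second bound in (C.6) proves (C.7).

Substitute (C.7) into (C.5) with $T=t+8h+1$, and cancel the first $h$ terms on each side. We obtain
$$
7hA_{t+8h}\le\sum_{r=t+h}^{t+8h}A_r\le\tfrac52hA_t.
$$
The result follows because $5/14<1/e$. ∎

### C.3 Proof of Theorem 4

We may assume $D>0$. Fix $\omega$, and let $E_t=\max_j\omega g_j^t$ and $\ell=\lceil\log(27/q_*)\rceil$. By Proposition 1, $E_t$ is nonincreasing and at most $D$. We first reduce $E_t$ to $2$ and then halve it repeatedly.

If $D\le2$, the first phase needs no steps. Otherwise, apply Proposition 3 with $\lambda=1$. After $\lceil D\rceil$ steps we have $A_t\le1$. After a further $8\lceil D\rceil\ell$ steps we have $A_t\le q_*/27\le q_*\psi(1)$, and hence $E_t\le2$. This phase takes at most $14D\ell$ steps.

Now suppose $E_t\le2x$ for some $x\in(0,1]$. We show that $E_{t'}\le x$ for some $t'\le t+24D\ell/x$. If $x\ge D$, we can take $t'=t$. Otherwise, apply Proposition 3 with $\lambda=x/2$. By (A.1), $A_t\le9x^2/4$. After $8\lceil2D/x\rceil\ell\le24D\ell/x$ further steps,
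$$
A_{t'}\le\frac{q_*x^2}{12}\le q_*\psi(x/2).
$$
Since $\psi$ is strictly increasing on $[0,\infty)$, this gives $E_{t'}\le x$.

Apply the halving step for $x=1,\frac12,\dots,2^{-k}$, where $\delta/2<2^{-k}\le\delta$. The reciprocals of these values sum to less than $4/\delta$. The total number of steps is therefore at most $14D\ell+96D\ell/\delta\le110D\ell/\delta$. The bound holds for each sign $\omega$, which proves the theorem. ∎

## D Proofs of Finite-Sample Approximation Results

### D.1 Proof of Proposition 6

Extend the sequence by one step with $\zeta^{T_0}=0$, and set
$$
T=T_0+1,\qquad h=\lceil4\bar D/\delta\rceil,\qquad N=400h,\qquad\varepsilon=40\xi=\frac{\delta}{12L}.
$$
Let $a_j^t=\operatorname{clip}(g_j^t)$, so that $d^t=a^t+\zeta^t$. Define weights $\nu_j^t=q_je^{(g_j^t-1)_+}$. They satisfy $\nu_j^t\ge q_j$ and $\sum_j\nu_j^t\le2$. Fix $\omega$, and let
$$
B_t(\lambda)=\sum_j\nu_j^t(\omega a_j^t-\lambda)_+^2,\qquad G_t(\lambda)=\sum_{r=t}^{T-1}B_r(\lambda).
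$$
Sums over time below omit any index $r\ge T$. We will show that, whenever $\delta/4\le\lambda\le\delta/2-3\varepsilon$ and $t_0+N\le T_0$,
$$
G_{t_0+N}(\lambda+3\varepsilon)\le G_{t_0}(\lambda)/e.\tag{D.1}
$$

To do so, we apply Lemma 2 at the intermediate level $\lambda'=\lambda+2\varepsilon\le1/2$. From now on, $w$ and $u$ are defined at level $\lambda'$, while $b_j^t=(\omega a_j^t-\lambda)_+\le1$. We bound the two sides of (3.3) in turn.

**The right side.** Each coordinate of $s+\operatorname{clip}(g(s))$ lies between those of $s$ and $\Psi(s)$. By Proposition 1(a), an interval containing the coordinates of $s^t-s^*$ need only be widened by $\xi$ at each end to contain those of $s^{t+1}-s^*$. Hence $|s_j^r-s_j^t|\le\bar D+\xi(r-t)$ for $r\ge t$.

Since $\lambda'-\xi\ge\delta/4$, the terms of (3.1) with $r-t\ge h$ are nonpositive. Also $\omega d_j^r-\lambda'\le b_j^r$. Therefore
$$
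w_j^t\le\sum_{r=t}^{t+h-1}b_j^r\le h.
$$

If $\omega g_j^t\le1$, then $\psi'(\omega g_j^t-\lambda')\le\psi'(b_j^t)\le2b_j^t$. The $j$th term on the right of (3.3) is then at most
$$
q_j\Big[h(b_j^t)^2+\sum_{r=t}^{t+h-1}(b_j^r)^2\Big].
$$

If $\omega g_j^t>1$, then $b_j^t=1-\lambda\in[\frac12,1]$, and $q_j\psi'(\omega g_j^t-\lambda')\le4\nu_j^tb_j^t$. Indeed, the left side is at most $q_j$ when $\omega=-1$, and at most $\nu_j^te^{b_j^t}$ when $\omega=+1$. Since $w_j^t\le h\le2hb_j^t$, the $j$th term is at most $8h\nu_j^t(b_j^t)^2$.

Combining the cases, the right side of (3.3) is at most
$$
8hB_t(\lambda)+\sum_{r=t}^{t+h-1}B_r(\lambda).\tag{D.2}
$$

**The left side.** Fix $j$ and $r$, drop these indices, and let $x=\omega u$. By (3.2), $|x|\le|\omega d-\lambda'|\le2$. The bracket in (3.3) equals
$$
\Theta=e^{g-a}e^{-\zeta}(e^x-1)-x.
$$
We compare it with $\Theta_0=e^{-\zeta}(e^x-1)-x$.

If $\omega(g-a)>0$, then $\omega a=1$ and (3.2) gives $u>0$. If $\omega(g-a)<0$, then $\omega a=-1$ and $u\le0$. Thus $(g-a)x\ge0$ in all cases, which implies $\Theta\ge\Theta_0$. When $g>1$ we have $x\ge0$, so also $\Theta\ge e^{g-1}\Theta_0$. Consequently,
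$$
q\Theta\ge\max\{q\Theta_0,\ \nu\Theta_0\}.
$$

For $|x|\le2$ we have $|e^x-1|\le3.2|x|$, and also $|e^{-\zeta}-1|\le1.25\xi$. Together with (A.1), these give
$$
\Theta_0=\varphi(x)+(e^{-\zeta}-1)(e^x-1)\ge\tfrac14u^2-4\xi|u|.
$$

Let $b'=(\omega a-\lambda-3\varepsilon)_+$. If $b'>0$, then (3.2) gives $u\ge b'+39\xi$, and so $\Theta_0\ge u^2/8\ge(b')^2/8$. If $b'=0$, we use $\Theta_0\ge-16\xi^2\,\mathbb I(u\ne0)$. The left side of (3.3) is therefore at least
$$
\tfrac18G_t(\lambda+3\varepsilon)-16\xi^2\sum_jq_j\,\#\{t\le r<T:u_j^r\ne0\}.\tag{D.3}
$$

**Counting the affected steps.** If $u_j^r\ne0$, then $w_j^r>0$ or $w_j^{r+1}>0$. The count in (D.3) is thus at most twice the number of $r\ge t$ with $w_j^r>0$.

Divide these times into maximal runs of consecutive integers. For a run $I$ with first element $r_0$, the recursion for $w$ gives
$$
\sum_{r\in I}(\omega d_j^r-\lambda')=w_j^{r_0}>0.
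$$
It follows that $\sum_{r\in I}b_j^r\ge(2\varepsilon-\xi)|I|\ge\varepsilon|I|$. By the Cauchy–Schwarz inequality, $|I|\le\varepsilon^{-2}\sum_{r\in I}(b_j^r)^2$. Summing over runs and options gives
$$
\sum_jq_j\,\#\{t\le r<T:u_j^r\ne0\}\le2\varepsilon^{-2}G_t(\lambda).\tag{D.4}
$$

**Iterating over levels.** Lemma 2 and (D.2)–(D.4), with $\xi/\varepsilon=1/40$, imply
$$
G_t(\lambda+3\varepsilon)\le64hB_t(\lambda)+8\sum_{r=t}^{t+h-1}B_r(\lambda)+0.16\,G_t(\lambda).
$$
Average this inequality over $t_0\le t<t_0+N$. Since $G_t$ is nonincreasing in $t$,
$$
G_{t_0+N}(\lambda+3\varepsilon)\le\Big(\frac{72h}N+0.16\Big)G_{t_0}(\lambda)=0.34\,G_{t_0}(\lambda).
$$
This proves (D.1).

Apply (D.1) $L$ times, starting from $t_0=0$ and $\lambda=\delta/4$. We have $G_0(\delta/4)\le2T\le4002\bar DL/\delta$ and $Le^{-L}\le e^{-L/2}$. Hence
$$
B_{T_0}(\delta/2)=G_{T_0}(\delta/2)\le\frac{4002\bar D}\delta e^{-L/2}<\frac{q_*\delta^2}4.
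$$
It follows that $\omega a_j^{T_0}<\delta$ for every $j$ and both signs. Since $\delta\le1$, no coordinate is clipped at time $T_0$, and so $\operatorname{err}(s^{T_0})<\delta$. ∎

### D.2 Proof of Theorem 7

We verify the two conditions of Proposition 6.

First, we show by induction that $\operatorname{osc}(\hat S^t)\le R$ for all $t$. Let $Y_j=\hat S_j^t+\log\hat\rho_j^{\,t}$. Proposition 1(c), applied to the empirical distribution of the batch, gives $\operatorname{osc}(Y)\le R$. The new threshold $\hat S_j^{t+1}$ is the median of $\hat S_j^t-1$, $Y_j$, and $\hat S_j^t+1$. The median preserves order and commutes with adding a constant, so $\hat S_j^{t+1}\le\hat S_k^{t+1}+R$ for all $j,k$. Consequently, $\operatorname{osc}(\hat S^t-s^*)\le2R$ at all times.

Second, we bound $\zeta_j^t=\operatorname{clip}(\log\hat\rho_j^{\,t})-a$, where $a=\operatorname{clip}(g_j(\hat S^t))$. Conditionally on the past, $V=nq_j\hat\rho_j^{\,t}$ is a sum of independent $[0,1]$-valued variables. Let $\mu=nq_je^a\ge nq_*/e$.

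- If $\zeta_j^t>\xi$, then $a<1$. Hence $\mathbb EV\le\mu$ and $V\ge e^\xi\mu\ge(1+\xi)\mu$.
- If $\zeta_j^t<-\xi$, then $a>-1$. Hence $\mathbb EV\ge\mu$ and $V\le e^{-\xi}\mu\le(1-0.9\xi)\mu$.

By Lemma 10,
$$
\mathbb P(|\zeta_j^t|>\xi)\le2e^{-nq_*\xi^2/9}\le\frac{\beta}{mT_0}.
$$
Given $t\ge T_0$, take a union bound over all options and the $T_0$ steps preceding $t$. Then apply Proposition 6 to $\hat S^{t-T_0},\dots,\hat S^t$. ∎

## E Proofs of Lower Bounds

### E.1 Proof of Theorem 8(a) and (b)

Both parts use one construction, in which a jump in the thresholds travels along a path of growing groups. We define the matrix, compare the iteration with a random walk, and then choose the drift of the walk.

**The matrix.** Fix $t\ge1$ and $v\in(0,1)$. Set
$$
r=\frac{1+v}{1-v},\qquad a=10\sqrt{t(1-v^2)},\qquad k=\lceil a/v\rceil,
$$
and suppose $k\le t$. Let $N$ be the smallest even integer greater than $4vt+a$.

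Consider the path with sites $-N,\dots,N$. Give the edge $(i,i+1)$ the weight $c_i=\lceil400t\,r^{i+N}\rceil$, and let $n_i$ be the total weight of the edges at site $i$. Place $n_i$ rows at each even site and $n_i$ columns at each odd site. The numbers of rows and of columns both equal
$$
m_0=\sum_ic_i\le1600\,Nt\,r^{2N}.\tag{E.1}
$$

If a row at site $i$ and a column at site $i'$ are joined by an edge, let the corresponding entry of $A$ be the weight of that edge divided by $n_in_{i'}$. All other entries are zero. Then $A$ is doubly stochastic. For $m\ge m_0$, append an identity block to obtain an $m\times m$ matrix.

Let $q$ be uniform and let $K$ be a uniformly random column of $A$. Then $s^*=0$ is an equilibrium. Let $s_j^0=1$ for rows at sites $i\ge2vt+a$, and let $s_j^0=0$ for all other rows. Thus $D=1$.

**Comparison with a random walk.** For this instance, (2.1) reads
$$
e^{\Psi(s)_j}=\sum_l\frac{A_{jl}}{\sum_{j'}A_{j'l}\,e^{-s_{j'}}}.
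$$
Let $Q=AA^\top$. Jensen's inequality for $y\mapsto1/y$ gives $e^{\Psi(s)}\le Qe^s$ and $e^{-\Psi(s)}\le Qe^{-s}$. By induction, for every $\tau\ge0$,
$$
e^{s^\tau}\le Q^\tau e^{s^0},\qquad e^{-s^\tau}\le Q^\tau e^{-s^0}.\tag{E.2}
$$

At the level of sites, one step of $Q$ consists of two steps of the walk that moves right from an interior site $i$ with probability $c_i/(c_{i-1}+c_i)$. This probability differs from $(1+v)/2$ by at most $1/(400t)$.

Let $Y$ be the walk on $\mathbb Z$ that starts at zero and has independent $\pm1$ steps of mean $v$. By Lemma 11, with probability at least $0.96$ we have $|Y_\tau-v\tau|<a$ for all $\tau\le4t$. On this event $Y$ stays in the interior of the path, and
$$
Y_{2t}<2vt+a<Y_{2(t+k)}.
$$
Coupling the two walks for $4t$ steps adds a failure probability of at most $0.01$. For a row $j$ at site zero, (E.2) therefore gives
$$
s_j^t\le\log\big(1+0.05(e-1)\big)<0.1,\qquad s_j^{t+k}\ge1-\log\big(1+0.05(e-1)\big)>0.9.
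$$
By Proposition 1(b), each step from time $t$ onward moves $s_j$ by at most $\operatorname{err}(s^t)$. Hence
$$
\operatorname{err}(s^t)\ge\frac4{5k}.\tag{E.3}
$$

**Part (a).** Choose $v$ so that $r=403t$. Then $a^2/v^2=400tr/(r-1)^2\le1$, so $k=1$ and $N\le4t+2$. By (E.1), $\log m_0=O(t\log(2t))$. Thus $m_0\le m$ when $t\le c\log m/\log\log m$ for a small enough $c$. The claim follows from (E.3).

**Part (b).** Let $\Lambda=(\log m)/100$ and $v=\sqrt{\Lambda/t}$. For large $m$ and $t\ge\log m$, we have $100\le\Lambda\le t/4$. Hence
$$
k\le\lceil10t/\sqrt\Lambda\rceil\le\min\{t,\ 11t/\sqrt\Lambda\},\qquad N\le6\sqrt{\Lambda t}\le3t,\qquad\log r\le3v.
$$
By (E.1) and $t\le m^{1/4}$, we get $m_0\le4800\,t^2e^{36\Lambda}\le4800\,m^{0.86}$. This is at most $m$ for large $m$. Now (E.3) gives $\operatorname{err}(s^t)\ge4\sqrt\Lambda/(55t)$. ∎

### E.2 Proof of Theorem 8(c)

Let $q=(\frac12,\frac12)$, $s^0=0$, and $\gamma=D/(6t)\le1/6$. Let $K=(e^D,1)$ with probability $\gamma$, and let $K$ equal each of $(1,0)$ and $(0,1)$ with probability $(1-\gamma)/2$. Writing $x=s_1-s_2$, we have
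$$
\rho_1=1+\gamma\tanh\frac{D-x}2,\qquad\rho_2=1-\gamma\tanh\frac{D-x}2.
$$
The equilibrium has $x=D$, so the initial distance is $D$. Each step changes $x$ by at most $\log\frac{1+\gamma}{1-\gamma}\le3\gamma$, and hence $x\le D/2$ at time $t$. Therefore
$$
\operatorname{err}(s^t)\ge-\log\rho_2(s^t)\ge\gamma\tanh\tfrac14\ge\frac D{25t}.\qquad∎
$$
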